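# An Infinite-Order Infinitesimal Jackknife with Exponentially Accurate Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrap gives confidence sets that do not rely on a correct model. Its coverage error decays as a power of the sample size $N$, and each iteration that raises the power adds a layer of re-fitting. The higher-order infinitesimal jackknife (HOIJ) replaces re-fitting by derivatives at a single fit, and was proposed in part as a route to the bootstrap's accuracy. We show that these derivatives can deliver exponential accuracy. For any regular, bounded, analytic estimating equation and any $\delta\in(0,1]$, we construct a randomized estimator $T$ and a matrix $V$ such that $T$ is Gaussian, with mean the true parameter and covariance $V$, up to total variation error $C\exp(-c\delta^3N)$. The matrix $V$ exceeds the sandwich covariance by a factor of at most $1+\delta$. The method uses one fit and $O(N)$ further expected work. It allows misspecification and does not need Cramér's condition. We also prove two lower bounds. In logistic regression with two covariates, every confidence set of root-$N$ width has worst-case coverage error at least $e^{-CN}$, so the optimal coverage error is $e^{-\Theta(N)}$. For Gaussian approximation, the exponent $\delta^3N$ is optimal up to a factor of $\log N$.

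## 1 Introduction

A confidence interval reported at level 95% should cover the truth 95% of the time, even if the fitted model is wrong. Model-agnostic methods meet this goal only approximately. With $N$ observations, a one-sided interval based on the sandwich covariance has coverage error of order $N^{-1/2}$. The studentized bootstrap improves this to $N^{-1}$, at the cost of many re-fits and a non-lattice condition on the data. Each iteration of the bootstrap gains another factor of $N^{-1/2}$ and multiplies the number of re-fits.

Giordano, Jordan and Broderick (2019) showed that the dependence of a fit on its data weights can be expanded to any order using one matrix factorization and automatic differentiation. They suggested that this expansion, the HOIJ, might inherit the higher-order accuracy of the bootstrap, and left the matter open. Their suggestion raises a more basic question. How accurate can inference from the derivatives at one fit be, and can any other method do better?

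We answer this question for analytic estimating equations, a class that includes misspecified linear, logistic, probit and Poisson regression with bounded data. One fit gives coverage error $e^{-cN}$ in linear expected time. No method with root-$N$ width does better in general, apart from the constant in the exponent. The upper bound comes from a stronger statement: the estimator itself is Gaussian with a reported covariance, up to exponentially small error in total variation. Every procedure that is exact for a Gaussian mean therefore becomes exponentially accurate. This costs some variance, and we determine the trade-off up to a logarithmic factor.

The construction has two parts. We first sample terms of the infinite Taylor series at random, which gives bounded variables with no truncation bias. We then add a small amount of data-dependent noise that cancels the non-normality of their average.

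## 2 Setup and notation

Let $z_1,\dots,z_N$ be independent draws from an unknown distribution $P$, and let $g(\theta,z)\in\mathbb R^D$ be an estimating function for $\theta\in\Theta\subset\mathbb R^D$. Its weighted and population averages are

$$
G(\theta,w):=\frac1N\sum_{n=1}^Nw_n\,g(\theta,z_n),\qquad G_P(\theta):=\mathbb E_P\,g(\theta,z).
$$

The target $\theta_P$ solves $G_P(\theta_P)=0$. We write $d^k_\theta g(\theta,z)v_1\cdots v_k$ for the $k$-th derivative in the directions $v_1,\dots,v_k$. The Jacobian, influence function and sandwich covariance are

$$
H_P:=d_\theta G_P(\theta_P),\qquad \iota(z):=-H_P^{-1}g(\theta_P,z),\qquad \Sigma_P:=\mathbb E_P\,\iota(z)\iota(z)^{\mathsf T}.
$$

The norm $\|\cdot\|$ is Euclidean for vectors, and is the operator norm for matrices and multilinear maps.

**Definition 1.** Let a possibly randomized procedure return $T\in\mathbb R^D$ and a positive definite matrix $V$. Its *Gaussian defect* is

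$$
\eta_P(T,V):=d_{\mathrm{TV}}\Big(\mathrm{Law}(T,V),\ \mathrm{Law}(\theta_P+V^{1/2}Z,\,V)\Big),
$$

where $Z\sim\mathcal N(0,I)$ is independent of $V$.

Zero defect means that, given $V$, the estimator is exactly $\mathcal N(\theta_P,V)$.

**Definition 2.** A *sampler* is a randomized procedure that reads fresh i.i.d. inputs until a stopping time $S$ and then returns $Y$. It has *mean* $\mathbb EY$. It has *range* $\beta$ if $\|Y\|\le\beta$, and *cost* $\kappa$ if $\mathbb Ee^{S/\kappa}\le2$.

Successive calls read disjoint inputs and so return independent outputs.

To count work, we assign unit cost to real arithmetic, elementary functions, and uniform or normal draws. A $k$-th order directional derivative of one $g(\cdot,z)$ costs $O(3^k)$, as it does with nested forward-mode automatic differentiation.

## 3 Sampling the Taylor series

This section motivates the construction. Conditions and formal statements follow in Section 4.

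Fix a small $\varepsilon>0$, and call the first $n_0:=\lceil\varepsilon N\rceil$ observations the *pilot*. Let $w^0$ give weight $N/n_0$ to each pilot observation and zero to the others. Our only fit is a measurable choice of

$$
\theta_0\in\operatorname*{argmin}_{\theta\in\Theta}\|G(\theta,w^0)\|.
$$

Put $\hat H:=d_\theta G(\theta_0,w^0)$, and define

$$
a_0(z):=-\hat H^{-1}g(\theta_0,z),\quad
a_1(z):=I-\hat H^{-1}d_\theta g(\theta_0,z),\quad
a_k(z):=-\frac{\hat H^{-1}d^k_\theta g(\theta_0,z)}{k!}\ \ (k\ge2).
$$

Let $\hat\Sigma$ be the pilot average of $a_0a_0^{\mathsf T}$. Holding the pilot fixed, set $A_k:=\mathbb E_Pa_k(z)$ and $\Delta:=\theta_P-\theta_0$. Expanding $G_P(\theta_0+\Delta)=0$ gives

$$
\Delta=\sum_{k\ge0}A_k\Delta^k, \tag{1}
$$

where $A_k\Delta^k$ denotes $A_k$ applied to $k$ copies of $\Delta$.

Repeated substitution in (1) expresses $\Delta$ as a sum over rooted trees, in which a node with $k$ children carries $A_k$. When $\theta_0$ is an exact root, this sum is a regrouping of the HOIJ of infinite order, taken in the direction that moves weight from the pilot to the population.

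Each term is multilinear in the $A_k$. We can therefore estimate the whole sum without bias by growing a random tree and using fresh data at every node. The difficulty is to keep the result bounded. The means $A_0$ and $A_1$ have size $\varepsilon$, but $a_0(z)$ and $a_1(z)$ have size one. We will replace the latter by samplers with the same means and range $O(\varepsilon)$.

Next we must make an average Gaussian. Let $u_1,u_2,\dots$ be bounded i.i.d. vectors, let $J\sim\mathrm{Poisson}(n)$ be independent of them, and let $\varphi$ be the standard normal density on $\mathbb R^D$. Define

$$
K(t):=\prod_{j=1}^J(1-u_j\cdot\nabla)\,\varphi(t). \tag{2}
$$

Formally, the product of operators has expectation $\exp(-m\cdot\nabla)$, where $m=n\mathbb Eu_1$. This is translation by $m$, so $\mathbb EK(t)=\varphi(t-m)$. If $K$ were a probability density, a draw from it would be exactly $\mathcal N(m,I)$. It takes negative values, but we will show that its negative part is exponentially small when $n\mathbb Eu_1u_1^{\mathsf T}$ is slightly smaller than $I$.

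## 4 Assumptions and Formal Results

### 4.1 Assumptions

**Assumption 1.** The set $\Theta$ is compact and convex. The function $g$ is measurable in $z$. For each $z$, it extends holomorphically to $\{\theta\in\mathbb C^D:\operatorname{dist}(\theta,\Theta)<\rho\}$, is real at real $\theta$, and satisfies $\|g(\theta,z)\|\le M$ on that set.

**Assumption 2.** The distribution $P$ belongs to the class $\mathcal P$ of all distributions for which $G_P$ has a zero $\theta_P\in\Theta$ satisfying

$$
\|G_P(\theta)\|\ge\lambda\|\theta-\theta_P\|\ \ \text{for all }\theta\in\Theta,\qquad
\|H_P^{-1}\|\le\lambda^{-1},\qquad
\mathrm{Cov}_P\,g(\theta_P,z)\succeq\lambda I.
$$

For a given $P$, Assumption 2 holds with some $\lambda>0$ whenever the root is unique in $\Theta$ and the two matrices are nonsingular. The data may be discrete, and no model is assumed to be correct.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(D,\Theta,\rho,M,\lambda)$ and may change from line to line. The algorithms may use these five quantities.

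### 4.2 Controlling the error

We begin with the pilot. Proofs not given in this section are in Appendix B, and the algorithms are listed in Section 5.

**Lemma 1.** Under Assumptions 1 and 2, there are constants $B,b\ge1$ such that the following holds for all sufficiently small $\varepsilon$. On an event $\mathcal G$, determined by the pilot and having probability at least $1-Ce^{-c\varepsilon^3N}$:

1. $\|\hat H^{-1}\|\le2/\lambda$, and $\|a_k(z)\|\le B^{k+1}$ for all $k$ and $z$.
2. Each of $\|\Delta\|$, $\|A_0\|$, $\|A_1\|$ and $\sup_z\|a_0(z)-\iota(z)\|$ is at most $\varepsilon$.
3. Both $\Sigma_P$ and $\mathbb E_Pa_0a_0^{\mathsf T}$ lie between $(1-\varepsilon)\hat\Sigma$ and $(1+\varepsilon)\hat\Sigma$, and $\sup_z\|\hat\Sigma^{-1/2}a_0(z)\|\le b$.

The next lemma estimates everything in the series beyond its first term.

**Lemma 2.** There is a constant $C_1\ge1$ such that, for all sufficiently small $\varepsilon$ and conditionally on any pilot in $\mathcal G$, the procedure REMAINDER of Algorithm 1 is a sampler with mean $\Delta-A_0$, range $C_1\varepsilon^2$ and cost $C_1\varepsilon^{-2}$.

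A budget of $\varepsilon N$ observations thus pays for about $\varepsilon^3N$ calls, and their average has variance $O(\varepsilon/N)$. The third lemma makes (2) precise.

**Lemma 3.** Let $\gamma\in(0,1/4]$ and $b\ge1$. Let $J\sim\mathrm{Poisson}(n)$ be independent of i.i.d. vectors $u_j\in\mathbb R^D$ with $\|u_j\|\le b/\sqrt n$. Put $m=n\mathbb Eu_1$, $Q=n\mathbb Eu_1u_1^{\mathsf T}$ and $\bar u=\sum_{j\le J}u_j$. Suppose that

$$
\gamma I\preceq I-Q\preceq4\gamma I
$$

and that $\gamma^3n$ exceeds a sufficiently large constant. Then the output $t$ of Algorithm 2 satisfies

$$
d_{\mathrm{TV}}\big(\mathrm{Law}(t),\mathcal N(m,I)\big)\le Ce^{-c\gamma^3n},\qquad
\mathbb E\|t-\bar u\|^2\le C\gamma.
$$

On any list of $J$ vectors, the algorithm has expected work at most $C(J+1)$. All constants in this lemma depend only on $D$ and $b$.

Applying Lemma 3 to the first term and to the remainder gives our main result.

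**Theorem 1.** Let Assumption 1 hold. For every $N\ge1$ and $\delta\in(0,1]$, Algorithm 3 returns $(T,V)$ with the following properties for every $P\in\mathcal P$.

(a) *Accuracy.* The Gaussian defect satisfies $\eta_P(T,V)\le C\exp(-c\delta^3N)$.

(b) *Efficiency.* There is an event $\mathcal A$ of probability at least $1-C\exp(-c\delta^3N)$ on which $\Sigma_P\preceq NV\preceq(1+\delta)\Sigma_P$, and

$$
\mathbb E\Big[N\,\Big\|T-\theta_P-\frac1N\sum_{n=1}^N\iota(z_n)\Big\|^2\,1_{\mathcal A}\Big]\le C\delta.
$$

(c) *Work.* The algorithm uses one fit and expected further work at most $CN$.

Part (b) says that $T$ is within $O(\sqrt\delta)$ standard errors of the usual linear approximation to the full-sample estimator. With $\delta=1/\log N$, for example, the two are asymptotically equivalent and the defect is at most $C\exp(-cN/\log^3N)$.

**Corollary 1.** Let $\mathcal C(t,v)$ be any confidence procedure with coverage exactly $1-\alpha$ when $t\sim\mathcal N(\theta,v)$, for all $\theta$ and $v$. Then

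$$
\sup_{P\in\mathcal P}\big|\,\mathbb P\big(\theta_P\in\mathcal C(T,V)\big)-(1-\alpha)\big|\le C\exp(-c\delta^3N),
$$

with constants that do not depend on $\mathcal C$ or $\alpha$.

*Proof.* The coverage is $1-\alpha$ under the second law in Definition 1. Apply Theorem 1(a). ∎

The corollary covers one-sided and two-sided intervals for a coordinate, ellipsoids, and simultaneous intervals.

### 4.3 Bounds on accuracy

We now show that coverage error cannot decay faster than exponentially. The bound applies to a single coefficient at a single level, and allows arbitrary randomization and computation.

Consider logistic regression with $z=(x,y)\in[-1,1]^2\times\{0,1\}$, $\Theta=[-1,1]^2$ and

$$
g(\theta,z)=x\,\big(\sigma(x\cdot\theta)-y\big),\qquad \sigma(v)=1/(1+e^{-v}). \tag{3}
$$

Assumption 1 holds with $\rho=1$. Let $\mathcal P$ be defined with any sufficiently small $\lambda$.

**Theorem 2.** For every $A>0$ there are $C_A$ and $N_A$ such that the following holds for $N\ge N_A$ and $\alpha\in(0,1/4]$. In problem (3), let $\mathcal C$ be any confidence set for the second coordinate $\theta_{P,2}$ such that $\mathbb P(\operatorname{diam}\mathcal C\le A/\sqrt N)\ge3/4$ for all $P\in\mathcal P$. Then

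$$
\sup_{P\in\mathcal P}\big|\,\mathbb P(\theta_{P,2}\in\mathcal C)-(1-\alpha)\big|\ge e^{-C_AN}.
$$

**Corollary 2.** Fix $\alpha\le1/4$ and take $A$ sufficiently large. Among the confidence sets in Theorem 2, the smallest worst-case coverage error is $e^{-\Theta(N)}$.

*Proof.* Take $\delta=1$ and use the usual Gaussian interval with center $T_2$ and variance $V_{22}$. It meets the width condition for large $N$ by Theorem 1(b). Corollary 1 and Theorem 2 give the two bounds. ∎

The cubic dependence on $\delta$ in Theorem 1 is needed already for a proportion, where $g(\theta,z)=\theta-z$.

**Theorem 3.** There are absolute constants $\delta_0,C>0$ with the following property. Let $N^{-1/3}\le\delta\le\delta_0$, let the data be Bernoulli$(p)$, and let $\theta_P=p$. Suppose a procedure satisfies

$$
\eta_P(T,V)\le\eta\quad\text{and}\quad\mathbb P\big(NV>(1+\delta)p(1-p)\big)\le\eta\qquad\text{for all }p\in[1/8,3/8].
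$$

Then $\eta\ge\exp(-C\delta^3N\log N)$.

Theorems 1 and 3 locate a threshold at variance inflation $N^{-1/3}$. If $\delta\gg(\log N/N)^{1/3}$, the error can decay faster than every power of $N$. If $\delta=O(N^{-1/3})$, it cannot.

Finally, an exponentially small defect requires analyticity.

**Proposition 1.** Let $P_s=(1-s)P_0+sP_1$, and let $\theta_{P_s}$ be any target that is bounded for $s\in[0,1]$. Suppose that for each $N$ some procedure has both $\eta_{P_s}(T,V)$ and $\mathbb P(\|V\|>C/N)$ at most $Ce^{-cN}$, uniformly in $s$. Then $s\mapsto\theta_{P_s}$ is real analytic.

*Proof.* Clip each coordinate of $T$ at $\pm(1+\sup_s\|\theta_{P_s}\|)$. The mean of the result is a polynomial in $s$ of degree at most $N$. By the hypotheses and the Gaussian tail bound, it is uniformly within $C'e^{-c'N}$ of $\theta_{P_s}$. By Bernstein's theorem, a function with geometrically convergent polynomial approximations on an interval is analytic there. ∎

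### 4.4 A note on the bootstrap

An error bound of order $N^{-k}$ says little about events of probability below $N^{-k}$. For fixed $\delta$, Theorem 1 gives tail probabilities with vanishing relative error down to $e^{-c'N}$. It also survives conditioning. If an event determined by $(T,V)$ has probability $\pi>\eta_P$ under the Gaussian law, then the two conditional laws differ by at most $2\eta_P/\pi$. Exact Gaussian methods for selective inference therefore remain accurate after very rare selections.

Our estimator is randomized and depends on the order of the data. Some such device is unavoidable for lattice data. A deterministic symmetric statistic of a Bernoulli sample has atoms of mass at least of order $N^{-1/2}$, so its one-sided coverage has jumps of that order. Theorem 1(b) bounds the effect of the randomization.

## 5 Computation

Let $p_k:=\frac78\,8^{-k}$ for $k\ge0$. For $k\in\{0,1\}$, let SHRINK$(k)$ apply Lemma 6 of Appendix A to each entry of $a_k(z)/B^2$, with parameter $\beta=\varepsilon/B^2$, and multiply the results by $B^2$.

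**Algorithm 1: sample the series.** The procedure TREE is as follows.

1. Draw $k$ with probability $p_k$.
2. If $k\le1$, set $\tilde a\leftarrow$ SHRINK$(k)$. Otherwise read a fresh $z$ and set $\tilde a\leftarrow a_k(z)$.
3. Call TREE $k$ times to obtain $Y_1,\dots,Y_k$.
4. Return $\tilde a\,Y_1\cdots Y_k/p_k$.

The procedure REMAINDER calls TREE. It returns zero if the root drew $k=0$, and otherwise returns the output of TREE.

Step 4 needs only a directional derivative and a solve with $\hat H$, so no higher-order array is stored.

To sample from (2), define

$$
\Lambda(x):=\frac{\|x\|^2}2+\sum_j\log(1+u_j\cdot x),\qquad v_j:=\frac{u_j}{1+u_j\cdot x},\qquad \psi(s):=(1+is)e^{-is-s^2/2}.
$$

The gradient and Hessian of $\Lambda$ are

$$
\tau(x)=x+\sum_jv_j,\qquad \Gamma(x)=I-\sum_jv_jv_j^{\mathsf T}.
$$

**Algorithm 2: GAUSS$(u_1,\dots,u_J;n,b,\gamma)$.**

1. Check that every $\|u_j\|\le b/\sqrt n$ and that $\frac\gamma2I\preceq\Gamma(0)\preceq5\gamma I$. If the check fails, return $\bar u=\sum_ju_j$.
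2. Draw $x\sim\mathcal N(0,4I/\gamma)$. Repeat until $\|x\|<R:=\gamma\sqrt n/(16b)$.
3. Apply Lemma 5 to the inputs $\frac12\big(1-\operatorname{Re}\prod_j\psi(v_j\cdot\omega)\big)$, generated from independent draws $\omega\sim\mathcal N(0,\Gamma(x)^{-1})$. Call its output $U$.
4. Return $\tau(x)$ with probability
$$
(1-2U)\,\det\!\Big(\frac{\Gamma(x)}{6\gamma}\Big)^{1/2}\exp\Big(\Lambda(x)-x\cdot\tau(x)+\frac{\gamma\|x\|^2}8\Big).
$$
Otherwise go back to step 2.

**Algorithm 3: the estimator.** Set $\varepsilon=c_0\delta$, where $c_0$ is a sufficiently small constant.

1. Fit the pilot to obtain $\theta_0$, $\hat H$ and $\hat\Sigma$.
2. Set
$$
n_1=(1-4\varepsilon)N,\qquad V^{(1)}=\frac{(1+3\varepsilon)\hat\Sigma}{n_1},\qquad
n_2=\frac{\varepsilon^3N}{2C_1},\qquad V^{(2)}=\frac{2C_1^2\varepsilon^4}{n_2}I.
$$
Draw independent $J_1\sim\mathrm{Poisson}(n_1)$ and $J_2\sim\mathrm{Poisson}(n_2)$.
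3. From the next $J_1$ observations, form the vectors $(V^{(1)})^{-1/2}a_0(z)/n_1$. Apply GAUSS with parameters $(n_1,b,\varepsilon)$ to obtain $t_1$.
4. From $J_2$ outputs $Y$ of REMAINDER, form the vectors $(V^{(2)})^{-1/2}Y/n_2$. Apply GAUSS with parameters $(n_2,1,1/4)$ to obtain $t_2$.
5. Return
$$
T=\theta_0+(V^{(1)})^{1/2}t_1+(V^{(2)})^{1/2}t_2,\qquad V=V^{(1)}+V^{(2)}.
$$

The algorithm stops and returns $(\theta_0,I/N)$ if $\varepsilon^3N$ is too small for Lemma 3, if $\hat H$ or $\hat\Sigma$ is singular, if $\|\hat H^{-1}\|>2/\lambda$, or if it runs out of data.

## 6 Related work

The infinitesimal jackknife is due to Jaeckel (1972). Giordano, Stephenson, Liu, Jordan and Broderick (2019) gave finite-sample bounds at first order. Giordano, Jordan and Broderick (2019) treated every fixed order, and we borrow their scheme of one factorization followed by forward-mode derivatives. Both papers bound the error in approximating a re-fit, whereas we study the sampling distribution. Lin et al. (2024) study jackknife bias correction in growing dimension, a regime that we do not address.

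Coverage error of any fixed polynomial order is classical under Cramér-type conditions. It can be obtained from derivatives of the functional (Withers, 1983) or by iterating the bootstrap (Beran, 1987; Hall and Martin, 1988; Hall, 1992). Andrews (2002), Chang and Hall (2015) and Lam (2022) study the accuracy of cheaper resampling schemes, again at polynomial rates. We are not aware of an earlier exponential bound on the coverage error of root-$N$ intervals for general estimating equations, or of a matching lower bound.

Other work controls coverage from one side. Romano and Wolf (2000) give efficient intervals for a bounded mean whose coverage is at least nominal. The "exponentially accurate" intervals of Ganguly and Sutter (2023) have exponentially small non-coverage probability, which is a different goal from matching a prescribed level. Linnik (1968) studied analytic obstructions to exactly similar tests. Theorem 2 is a quantitative result of that kind, and it includes randomized procedures.

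Lemma 3 is a comparison of experiments in Le Cam's sense; see Carter (2002) for polynomial bounds between multinomial and normal experiments. The closest work is that of Lou, Bresler and Pananjady (2024). They build signed kernels by differentiating a target density and sample the positive part by rejection, and we follow this strategy. Their sources are specified location families, and their error for Gaussian targets becomes small as the target variance grows. Here the source distribution is unknown and the relative increase in variance can tend to zero. Our kernel uses the Poisson product estimator of an exponential (see Beskos et al., 2006), and we analyze it by the saddlepoint method (Daniels, 1954).

Lemmas 5 and 6 are Bernoulli factories (Keane and O'Brien, 1994). Nacu and Peres (2005) proved that simulation with exponential tails is possible precisely for analytic functions. We use their device of a randomly indexed power series, and Proposition 1 parallels their converse. The path counting in Lemma 5 follows Girshick, Mosteller and Savage (1946). Branching representations of nonlinear equations go back at least to McKean (1975). Blanchet and Glynn (2015) obtain unbiased estimators of optimizers by multilevel randomization. Our argument needs, in addition, a small deterministic range and exponential tails for the number of observations. The proof of Theorem 3 quantifies the fact that a cubic polynomial cannot be a cumulant generating function (Marcinkiewicz, 1939).

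## 7 Conclusion

For analytic estimating equations, the derivatives at one fit reduce model-agnostic inference to inference for a Gaussian mean with known covariance. The reduction takes linear expected time and has exponentially small error, which is the best possible order. Our results concern fixed dimension and bounded estimating functions. The constants in the samplers are large, and we make no claim about performance at moderate sample sizes. Practical tuning, unbounded data and growing dimension remain open.

## Appendix A. Supporting lemmas

We use throughout that a tail bound $\mathbb P(S>n)\le Ce^{-n/\kappa}$ implies cost $O(\kappa)$.

**Lemma 4.** Suppose a procedure makes $J$ calls to samplers of cost $\kappa$, deciding from the past whether to make each call. If $\mathbb Ee^{J/a}\le2$ for some $a\ge1$, then the procedure has cost $2a\kappa$.

*Proof.* Let $S_i$ count the inputs read in call $i$, and let $S=\sum_{i\le J}S_i$. By Jensen's inequality, the conditional mean of $e^{S_i/(a\kappa)}$ given the past is at most $e^{1/a}$. Hence $\exp\big(\sum_{i\le n}S_i/(a\kappa)-n/a\big)$, stopped at $J$, is a nonnegative supermartingale. Optional stopping and Cauchy–Schwarz give

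$$
\mathbb Ee^{S/(2a\kappa)}\le\big(\mathbb Ee^{S/(a\kappa)-J/a}\big)^{1/2}\big(\mathbb Ee^{J/a}\big)^{1/2}\le\sqrt2.\qquad∎
$$

**Lemma 5.** There is a sampler which, given i.i.d. inputs in $[-1,1]$ with unknown mean $\mu$ satisfying $|\mu|\le1/16$, has mean $\mu$, range $1/4$ and cost bounded by an absolute constant. Nonnegative inputs give a nonnegative output.

*Proof.* Let $X_1,X_2,\dots$ be averages of disjoint batches of $2^{13}$ inputs. Call batch $i$ *large* if $|X_i|>1/8$, and put $W_i=X_i1\{|X_i|>1/8\}$. By Chebyshev's inequality, a batch is large with probability at most $1/32$.

Start a walk at $16$. Move it up by $15$ for each large batch and down by $1$ for each other batch. Let $S$ be the first time it reaches zero. The steps are bounded and have mean at most $-1/2$, so $S$ has exponential tails by Hoeffding's inequality. Return

$$
Y=(X_1-W_1)+\frac{31}{16(S-1)}\sum_{i\le S}W_i.
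$$

If $k$ of these batches are large, then $S=16(k+1)$. Each of the two terms is therefore at most $1/8$ in absolute value. Both are nonnegative if the inputs are.

For the mean, we use the cycle lemma (Dvoretzky and Motzkin, 1947). Among the arrangements of $n$ integer steps, each at least $-1$ and with sum $-h<0$, a fraction $h/n$ first reach $-h$ at step $n$.

Given $S=n=16(k+1)$, all admissible patterns of large batches are equally likely. There are $\frac{16}n\binom nk$ of them, and $\frac{31}{n-1}\binom{n-1}{k-1}$ of these begin with a large batch. So the first batch is large with conditional probability $31k/(16(n-1))$. Given the pattern, all large batches have the same distribution, which does not depend on the pattern. The second term of $Y$ therefore has the same conditional mean as $W_1$ given $S$. Hence $\mathbb EY=\mathbb EX_1=\mu$. ∎

**Lemma 6.** Let $\beta\in(0,1]$. There is a sampler which, given i.i.d. inputs in $[-1,1]$ with unknown mean $\mu$ satisfying $|\mu|\le\beta$, has mean $\mu$, range $64\beta$ and cost $C\beta^{-2}$, where $C$ is absolute.

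*Proof.* If $\beta>1/32$, return one input. Otherwise put $a=\lfloor1/(32\beta)\rfloor\ge1/(64\beta)$. Round the inputs at random to $\pm1$, preserving their mean, and add them until the sum reaches $\pm a$. By the gambler's ruin formula, the sign at exit has mean

$$
v=\tanh(a\operatorname{artanh}\mu),\qquad |v|\le2a\beta\le1/16.
$$

Before exit, the square of the sum has drift at least $1-2a\beta\ge1/2$. The expected exit time from any starting point is thus at most $2a^2$. By the Markov property, the exit time has exponential tails on the scale $a^2$. Feeding independent exit signs to Lemma 5 and using Lemma 4, we obtain independent variables $U_1,U_2,\dots$, each with mean $v$, range $1/4$ and cost $Ca^2$.

Now $\mu=f(v)$, where $f(v)=\tanh(a^{-1}\operatorname{artanh}v)=\sum_{j\ge1}f_jv^j$. For complex $|v|\le1/2$ we have $|\operatorname{artanh}v|\le0.55$, so $|f(v)|\le\tan(0.55/a)\le1/a$. Cauchy's estimate gives $|f_j|\le2^j/a$.

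Draw $j\ge1$ with probability $2^{-j}$ and return $2^jf_jU_1\cdots U_j$. This has mean $f(v)=\mu$ and absolute value at most $1/a\le64\beta$. Lemma 4 bounds its cost. ∎

## Appendix B. Omitted proofs

### Proof of Lemma 1

For unit vectors $v_1,\dots,v_k$ and $\theta\in\Theta$, apply Cauchy's estimate to $g(\theta+\sum_js_jv_j,z)$ on the polydisc $|s_j|<\rho/k$. This gives

$$
\|d^k_\theta g(\theta,z)\|/k!\le M(k/\rho)^k/k!\le M(e/\rho)^k. \tag{4}
$$

So the entries of $g$, $d_\theta g$ and $gg^{\mathsf T}$ are uniformly bounded and Lipschitz on $\Theta$.

Let $\xi$ be the largest deviation between a pilot average and its expectation, over these entries and over $\theta\in\Theta$. The maximal inequality for bounded Lipschitz parametric classes gives $\mathbb E\xi\le C/\sqrt{n_0}$ (van der Vaart and Wellner, 1996, Sections 2.7 and 2.14). The bounded differences inequality then gives $\mathbb P(\xi>s)\le Ce^{-cn_0s^2}$ for all $s>0$. Let $\mathcal G=\{\xi\le c'\varepsilon\}$ for a small constant $c'$.

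By Assumption 2 and the definition of $\theta_0$,

$$
\lambda\|\Delta\|\le\|G_P(\theta_0)\|\le\|G(\theta_0,w^0)\|+C\xi\le\|G(\theta_P,w^0)\|+C\xi\le C\xi.
$$

It follows that $\|\hat H-H_P\|\le C\xi$, and hence $\|\hat H^{-1}\|\le2/\lambda$ on $\mathcal G$. Together with (4), this proves part 1.

The Lipschitz bounds now show that each of

$$
\|A_1\|,\quad \sup_z\|a_0(z)-\iota(z)\|,\quad \|\hat\Sigma-\Sigma_P\|,\quad \|\mathbb E_Pa_0a_0^{\mathsf T}-\Sigma_P\|
$$

is at most $C\xi$ on $\mathcal G$. Moreover $A_0=\mathbb E_P(a_0-\iota)$ and $\Sigma_P\succeq cI$. Parts 2 and 3 follow if $c'$ is small enough. ∎

### Proof of Lemma 2

By Lemmas 1, 4 and 6, SHRINK$(k)$ has mean $A_k$, range $64D\varepsilon$ and cost $C\varepsilon^{-2}$ for $k=0,1$.

The offspring counts $k_1,k_2,\dots$, listed in the order visited, are independent with $\mathbb E2^{k_i}=7/6$. The tree has more than $n$ nodes only if $k_1+\dots+k_n\ge n$, an event of probability at most $(7/12)^n$. So the tree is finite almost surely, and Lemma 4 gives total cost $C\varepsilon^{-2}$.

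Put $\beta=128D\varepsilon$. We show by induction on height that every node returns a vector of norm at most $\beta$. A leaf returns at most $64D\varepsilon/p_0\le\beta$. A node with one child returns at most $64D\varepsilon\beta/p_1\le C\varepsilon^2$. Provided $8B\beta\le1$, a node with $k\ge2$ children returns at most

$$
B^{k+1}\beta^k/p_k=\tfrac87B(8B\beta)^k\le C\varepsilon^2.
$$

For small $\varepsilon$ we have $C\varepsilon^2\le\beta$, which completes the induction. The same bounds show that REMAINDER has range $C\varepsilon^2$.

Let $y$ be the mean of TREE. Given the root's count $k$, the variables $\tilde a,Y_1,\dots,Y_k$ are independent. By multilinearity,

$$
y=F(y):=\sum_{k\ge0}A_ky^k,\qquad \|y\|\le\beta.
$$

On the ball of radius $\beta$, the map $F$ has Lipschitz constant at most $\varepsilon+\sum_{k\ge2}kB^{k+1}\beta^{k-1}$, which is less than one for small $\varepsilon$. Since $\|\Delta\|\le\varepsilon<\rho$, the Taylor expansion (1) is valid, and $\Delta$ is also a fixed point in this ball. Hence $y=\Delta$. The event that the root draws $k=0$ contributes exactly $A_0$ to $y$, so REMAINDER has mean $\Delta-A_0$. ∎

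### Proof of Lemma 3

*Step 1: the signed kernel.* For $\zeta\in\mathbb C^D$, integration by parts in (2) gives

$$
\widehat K(\zeta):=\int e^{\zeta\cdot t}K(t)\,dt=e^{\zeta\cdot\zeta/2}\prod_j(1+u_j\cdot\zeta).
$$

In particular $\int K=1$. For every real $x$, Fourier inversion gives

$$
K(t)=(2\pi)^{-D}\int\widehat K(x+i\omega)\,e^{-(x+i\omega)\cdot t}\,d\omega. \tag{5}
$$

The Poisson identity $\mathbb E\prod_{j\le J}h(u_j)=\exp(n\mathbb E[h(u_1)-1])$ yields $\mathbb E\widehat K(\zeta)=e^{\zeta\cdot\zeta/2+m\cdot\zeta}$ and

$$
\mathbb E|\widehat K(x+i\omega)|^2=\exp\big(2m\cdot x+x^{\mathsf T}(I+Q)x-\omega^{\mathsf T}(I-Q)\omega\big).
$$

Since $I-Q\succeq\gamma I$, Fubini's theorem applies in (5). Applying also Minkowski's inequality with $x=(t-m)/2$, we obtain

$$
\mathbb EK(t)=\varphi(t-m),\qquad \big(\mathbb EK(t)^2\big)^{1/2}\le C\gamma^{-D/2}e^{-\|t-m\|^2/4}. \tag{6}
$$

*Step 2: the initial check.* Let $\mathcal E$ be the event that the check in step 1 of Algorithm 2 passes. Each entry of $\sum_ju_ju_j^{\mathsf T}$ is a compound Poisson sum whose terms are bounded by $b^2/n$. Its centered log moment generating function is at most $s^2b^4/n$ for $|s|\le n/b^2$. Chernoff's bound gives

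$$
\mathbb P(\mathcal E^c)\le Ce^{-c\gamma^2n}. \tag{7}
$$

In Steps 3 to 5, fix any input that passes the check. Then $\sum_ju_ju_j^{\mathsf T}\preceq I$, so $\sum_j\|u_j\|^2\le D$. For $\|x\|\le R$ we have $|u_j\cdot x|\le\gamma/16$, and so $|(1+u_j\cdot x)^{-2}-1|\le\gamma/4$. Therefore

$$
\tfrac\gamma4I\preceq\Gamma(x)\preceq6\gamma I\qquad\text{for }\|x\|\le R. \tag{8}
$$

Note that $\Lambda(0)=0$ and $\tau(0)=\bar u$. By (8), $\tau$ maps the open ball of radius $R$ diffeomorphically onto a set $\Omega$. This set contains every $t$ with $\|t-\bar u\|<\gamma R/4$. Indeed, for such $t$ the function $\Lambda(x)-x\cdot t$ has positive outward derivative on the boundary of the ball, so it has an interior minimum. Since $\gamma^3n$ is large, we may assume $h:=\sqrt\gamma R\ge1$.

*Step 3: positivity on $\Omega$.* For $\|x\|\le R$, direct substitution gives

$$
\widehat K(x+i\omega)\,e^{-i\omega\cdot\tau(x)}=e^{\Lambda(x)}\,e^{-\omega^{\mathsf T}\Gamma(x)\omega/2}\prod_j\psi(v_j\cdot\omega). \tag{9}
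$$

Insert this in (5) at $t=\tau(x)$ to get

$$
K(\tau(x))=(2\pi)^{-D/2}\det\Gamma(x)^{-1/2}\,e^{\Lambda(x)-x\cdot\tau(x)}\,r(x), \tag{10}
$$

where $r(x):=\mathbb E\operatorname{Re}\prod_j\psi(v_j\cdot\omega)$ with $\omega\sim\mathcal N(0,\Gamma(x)^{-1})$.

For real $s$ we have $|\psi(s)|\le1$ and $\psi'(s)=-is^2e^{-is-s^2/2}$. Thus $|\psi(s)-1|\le|s|^3/3$, and

$$
0\le1-r(x)\le\frac13\sum_j\mathbb E|v_j\cdot\omega|^3\le C\gamma^{-3/2}\sum_j\|u_j\|^3\le\frac C{\sqrt{\gamma^3n}}\le\frac18. \tag{11}
$$

Hence $K>0$ on $\Omega$.

*Step 4: the mass outside $\Omega$.* By (5), (8) and (9), for all $t$ and all $\|x\|\le R$,

$$
|K(t)|\le C\gamma^{-D/2}\exp\big(3\gamma\|x\|^2-x\cdot(t-\bar u)\big).
$$

For $t\notin\Omega$, take $x$ of length $R/24$ in the direction of $t-\bar u$. Since $\|t-\bar u\|\ge\gamma R/4$, the exponent is at most $-R\|t-\bar u\|/48$. Substituting $t=\bar u+\sqrt\gamma\,y$ gives

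$$
\int_{\Omega^c}|K|\le C\int_{\|y\|\ge h/4}e^{-h\|y\|/48}\,dy\le Ce^{-ch^2}\le Ce^{-c\gamma^3n}. \tag{12}
$$

*Step 5: the law of the output.* By (8),

$$
\Lambda(x)-x\cdot\tau(x)=-\int_0^1s\,x^{\mathsf T}\Gamma(sx)x\,ds\ \in\ \big[-3\gamma\|x\|^2,\ -\gamma\|x\|^2/8\big].
$$

By (11), the inputs to Lemma 5 in Algorithm 2 lie in $[0,1]$ and have mean at most $1/16$. So $1-2U$ lies in $[1/2,1]$ and has mean $r(x)$. The acceptance probability is therefore in $[0,1]$, and the accepted $x$ has density proportional to

$$
1\{\|x\|<R\}\,\det\Gamma(x)^{1/2}\,e^{\Lambda(x)-x\cdot\tau(x)}\,r(x).
$$

By (10) and a change of variables, the output $\tau(x)$ has density $K_\Omega:=K1_\Omega/\int_\Omega K$.

A Gaussian proposal has $\|x\|<\gamma^{-1/2}\le R$ with probability at least $c$, and is then accepted with probability at least $c$. So the expected number of proposals is bounded. Each takes expected work $C(J+1)$, which proves the work bound. The density of the accepted $x$ is also at most $C$ times the $\mathcal N(0,4I/\gamma)$ density. Hence $\mathbb E\|\tau(x)-\bar u\|^2\le36\gamma^2\mathbb E\|x\|^2\le C\gamma$. Off $\mathcal E$ the output equals $\bar u$, so the second moment bound follows.

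*Step 6: total variation.* Since $\int K=1$, we have $\int|K_\Omega-K|\le2\int_{\Omega^c}|K|$ on $\mathcal E$. By (6), (12) and Cauchy–Schwarz,

$$
\begin{aligned}
d_{\mathrm{TV}}\big(\mathrm{Law}(t),\mathcal N(m,I)\big)
&\le Ce^{-c\gamma^3n}+\mathbb P(\mathcal E^c)+\int\mathbb E\big[|K(s)|1_{\mathcal E^c}\big]\,ds\\
&\le Ce^{-c\gamma^3n}+C\gamma^{-D/2}\,\mathbb P(\mathcal E^c)^{1/2}.
\end{aligned}
$$

Now use (7). Because $\gamma^2n\ge1/\gamma$, the factor $\gamma^{-D/2}$ is absorbed by reducing $c$. ∎

### Proof of Theorem 1

If $\varepsilon^3N$ is below a constant, parts (a) and (b) hold by enlarging $C$ and taking $\mathcal A$ empty. So assume that it is large. We first run the algorithm on an infinite i.i.d. sequence, and condition on a pilot in $\mathcal G$.

In step 3 of Algorithm 3, Lemma 1 gives $\|u_j\|\le b/\sqrt{n_1}$ and

$$
\frac{1-\varepsilon}{1+3\varepsilon}I\preceq Q\preceq\frac{1+\varepsilon}{1+3\varepsilon}I.
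$$

Hence $\varepsilon I\preceq I-Q\preceq4\varepsilon I$. In step 4, Lemma 2 gives $\|u_j\|\le(2n_2)^{-1/2}$, so $0\preceq Q\preceq I/2$. Lemma 3 applies to both steps.

The vectors $(V^{(1)})^{1/2}t_1$ and $(V^{(2)})^{1/2}t_2$ are independent. Their laws are within $Ce^{-c\varepsilon^3N}$ of $\mathcal N(A_0,V^{(1)})$ and $\mathcal N(\Delta-A_0,V^{(2)})$ respectively. The conditional law of $T$ is therefore within $Ce^{-c\varepsilon^3N}$ of $\mathcal N(\theta_P,V)$, and $V$ is a function of the pilot.

Next we count observations. The pilot uses at most $2\varepsilon N$. The Poisson tail bound gives $\mathbb P(J_1>(1-3\varepsilon)N)\le e^{-c\varepsilon^2N}$. Let $S$ be the number read in step 4, and let $\kappa=C_1\varepsilon^{-2}$. The Poisson identity gives $\mathbb Ee^{S/\kappa}\le e^{n_2}$, so

$$
\mathbb P(S>\varepsilon N)\le e^{n_2-\varepsilon N/\kappa}=e^{-n_2}.
$$

Let $\mathcal A$ be the event that $\mathcal G$ holds and at most $N$ observations are read. We have shown that $\mathbb P(\mathcal A^c)\le Ce^{-c\varepsilon^3N}$. The actual algorithm agrees with the infinite-sequence version on $\mathcal A$. Changing $(T,V)$ on an event changes the defect by at most twice the probability of that event. This proves (a).

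For (b), note that $NV^{(2)}=4C_1^3\varepsilon I$ and $\Sigma_P\succeq cI$. Lemma 1 then gives $\Sigma_P\preceq NV\preceq(1+C\varepsilon)\Sigma_P$ on $\mathcal A$, with $C$ independent of $c_0$. Choose $c_0\le1/C$.

Return to the infinite sequence, with a pilot in $\mathcal G$, and let $Y_j$ be the outputs of REMAINDER. The second bound in Lemma 3 gives

$$
T=\theta_0+\frac1{n_1}\sum_{j\le J_1}a_0(z_{n_0+j})+\frac1{n_2}\sum_{j\le J_2}Y_j+O_{L^2}\big(\sqrt{\varepsilon/N}\big).
$$

The normalized sum of the $Y_j$ has mean $\Delta-A_0$ and total variance at most $C_1^2\varepsilon^4/n_2\le C\varepsilon/N$. Similarly, $n_1^{-1}\sum_{j\le J_1}(a_0-\iota)(z_{n_0+j})$ has mean $A_0$ and total variance at most $\varepsilon^2/n_1$. Hence

$$
T-\theta_P=\frac1{n_1}\sum_{j\le J_1}\iota(z_{n_0+j})+O_{L^2}\big(\sqrt{\varepsilon/N}\big).
$$

Unconditionally, the $\iota(z_n)$ are bounded, centered, i.i.d. and independent of $J_1$. The index set in the last sum differs from $\{1,\dots,N\}$ in $O(\varepsilon N)$ elements in expectation, and $|n_1^{-1}-N^{-1}|\le C\varepsilon/N$. So that sum differs from $N^{-1}\sum_{n\le N}\iota(z_n)$ by $O_{L^2}(\sqrt{\varepsilon/N})$. This proves (b).

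For (c), the actual algorithm reads at most $N$ observations. Each tree node and each call of Lemma 6 requests at least one, so there are $O(N)$ of them. A node needs derivative work $O(3^k)$, and $\sum_kp_k3^k<\infty$. A call of Lemma 6 computes one coefficient $f_j$, in time polynomial in a geometric index $j$. These indices are drawn independently of the past, so Wald's identity bounds the expected total by $CN$. The remaining work in the samplers is proportional to the number of observations read. The calls to GAUSS take expected work $O(n_1+n_2)$. ∎

### Proof of Theorem 2

Let $\eta$ be the worst-case coverage error. We may assume $\eta\le1/8$. Constants are absolute unless they carry the subscript $A$.

*Step 1: a family of distributions.* For $p\in[0,1]$ and a function $h$ on $[0,1]$ with $\int h=0$ and $\|h\|_\infty\le1/2$, define $P_{p,h}$ as follows. The covariate $x_1$ is uniform on $[0,1]$. The covariate $x_2\in\{-1,1\}$ has conditional mean $h(x_1)$. The response is Bernoulli$(p)$, independent of $x$. Put

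$$
p(\vartheta):=2\int_0^1s\,\sigma(\vartheta s)\,ds,\qquad L_\vartheta(h):=\int_0^1h(s)\,\sigma(\vartheta s)\,ds.
$$

Under $P=P_{p(\vartheta),h}$ we have $G_P((\vartheta,0))=(0,L_\vartheta(h))$. Also $p'(\vartheta)\ge c$ on $[-1,1]$.

Since $\mathrm{Var}(x_2\mid x_1)\ge3/4$ and $\mathbb Ex_1^2=1/3$, we have $\mathbb Exx^{\mathsf T}\succeq cI$. Both $\sigma'(x\cdot\theta)$ and $|\sigma(x\cdot\theta)-y|$ are bounded below for $\theta\in\Theta$. Therefore, for small $\lambda$, every $P_{p,h}$ whose root lies in $\Theta$ belongs to $\mathcal P$.

Define $U(p,h):=\mathbb P_{p,h}(0\in\mathcal C)-(1-\alpha)$. It is a polynomial of degree at most $N$ in $p$, and

$$
|U(p(\vartheta),h)|\le\eta\qquad\text{whenever }|\vartheta|\le1\text{ and }L_\vartheta(h)=0. \tag{13}
$$

*Step 2: a direction with many zeros.* We construct $h_*$, with $\int h_*=0$ and $\|h_*\|_\infty=1$, such that $L_\vartheta(h_*)$ alternates in sign and has magnitude at least $e^{-CN}$ at $2N+2$ points of $[-1,1]$ spaced at least $c/N$ apart.

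Write $\sigma(v)=\sum_k\sigma_kv^k$. The expansion

$$
\sigma(v)=\frac12+\sum_{l\ge0}\frac{2v}{v^2+(2l+1)^2\pi^2}
$$

shows that $|\sigma_k|\le1$ for all $k$, and that $|\sigma_k|\ge\pi^{-k-1}$ for odd $k$. Let $n=4N+7$ and $d=12n$. Let $\mathsf T_n$ be the Chebyshev polynomial, and write $\mathsf T_n(48\vartheta)=\sum_kq_k\vartheta^k$. Only odd $k$ occur, and $|q_k|\le144^n$. Set $m_k=q_k/\sigma_k$ for odd $k\le n$, and $m_k=0$ for all other $0\le k\le d$.

Let $\tilde h$ be the polynomial of degree at most $d$ with moments $\int_0^1s^k\tilde h(s)\,ds=m_k$ for $0\le k\le d$. The shifted Legendre polynomial of degree $l$ is bounded by $1$ on $[0,1]$ and has squared norm $1/(2l+1)$. The absolute values of its coefficients sum to at most $6^l$. Expanding $\tilde h$ in this basis gives

$$
\|\tilde h\|_\infty\le(d+1)^26^d\max_k|m_k|\le24^d\,\pi(144\pi)^n\le e^{CN}.
$$

For $|\vartheta|\le1/48$ it follows that

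$$
|L_\vartheta(\tilde h)-\mathsf T_n(48\vartheta)|\le\|\tilde h\|_\infty\sum_{k>d}48^{-k}\le2^{-d}\pi(144\pi)^n\le\tfrac12.
$$

The polynomial $\mathsf T_n$ alternates between $\pm1$ at the points $\cos(j\pi/n)$. At least $2N+2$ of them have $n/4\le j\le3n/4$, and these are spaced at least $c/N$ apart. So $h_*=\tilde h/\|\tilde h\|_\infty$ has the required properties.

*Step 3: interpolation in $p$.* Let $h_0$ equal $-1$ on $[0,1/2)$ and $1$ on $[1/2,1]$. Since $|L_\vartheta(h_0)|\le1$, there is $a_*\in[e^{-CN},1]$ such that the signs in Step 2 persist for $h=h_*+ah_0$ whenever $|a|\le a_*$.

For such $h$, choose a zero of $L_\vartheta(h)$ in every other gap between the alternation points. This gives $\vartheta_0<\dots<\vartheta_N$ with $|p(\vartheta_i)-p(\vartheta_j)|\ge c|i-j|/N$. These are also zeros for $th$, so (13) applies at each of them when $|t|\le1/4$. Lagrange interpolation yields

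$$
|U(p,th)|\le\eta\sum_{j=0}^N\frac{(N/c)^N}{j!\,(N-j)!}\le e^{CN}\eta\qquad\text{for }p\in[0,1],\ |t|\le1/4. \tag{14}
$$

*Step 4: changing direction.* Fix $p_*=p(1/2)$. The likelihood ratio of the sample under $P_{p_*,h}$ relative to $P_{p_*,0}$ is $\prod_{i\le N}(1+x_{i2}h(x_{i1}))$. Expanding the product gives $U(p_*,h)=\sum_{j=0}^NU_j(h)$, where $U_j$ is a homogeneous polynomial of degree $j$ in $h$.

A polynomial of degree at most $N$ that is bounded by one on $[-1/4,1/4]$ has coefficients at most $e^{CN}$. So (14) implies $|U_j(h_*+ah_0)|\le e^{CN}\eta$ for $|a|\le a_*$. The function $a\mapsto U_j(h_*+ah_0)$ is a polynomial of degree at most $j$ whose $a^j$ coefficient is $U_j(h_0)$. Chebyshev's bound on leading coefficients gives

$$
|U_j(h_0)|\le(2/a_*)^je^{CN}\eta\le e^{C(j+1)N}\eta. \tag{15}
$$

Under $P_{p_*,0}$, the variables $x_{i2}h_0(x_{i1})$ are independent fair signs. Cauchy–Schwarz therefore also gives $|U_j(h_0)|\le\binom Nj^{1/2}\le N^{j/2}/\sqrt{j!}$. Combining this with (15), for $0\le t\le1/4$ and any integer $k\ge0$,

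$$
|U(p_*,th_0)|\le(k+1)e^{C(k+1)N}\eta+\sum_{j>k}\frac{(t\sqrt N)^j}{\sqrt{j!}}. \tag{16}
$$

*Step 5: the width condition.* Consider $P=P_{p_*,th_0}$. At $t=0$ the root is $(1/2,0)$ and $H_P$ is diagonal. At this root, $\partial_tG_P=(0,L_{1/2}(h_0))$, and $L_{1/2}(h_0)>0$ because $\sigma$ is increasing. By the implicit function theorem, for small $t>0$ the root lies in $\Theta$ and $|\theta_{P,2}|\ge ct$.

Take $t=2A/(c\sqrt N)$, which is small when $N\ge N_A$. A set of diameter at most $A/\sqrt N$ cannot contain both $0$ and $\theta_{P,2}$. Hence $\mathbb P(0\in\mathcal C)\le\alpha+\eta+1/4$, which gives $U(p_*,th_0)\le-1/8$.

Choose $k$, depending only on $A$, so that the last sum in (16) is at most $1/16$. Then $(k+1)e^{C(k+1)N}\eta\ge1/16$, which proves the theorem. ∎

### Proof of Theorem 3

It suffices to consider $0<\eta\le1$. All constants are absolute.

*Step 1: a fixed variance.* Let

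$$
\chi(s):=\log\big(\tfrac34+\tfrac14e^s\big)-\tfrac s4=\tfrac3{32}s^2+\tfrac1{64}s^3+O(|s|^4).
$$

This function is holomorphic on a neighborhood of the disc $|s|\le1$. For real $s$, let $\mathbb P_s$ denote sampling with $p=\frac14+\chi'(s)$. With $X=\sum_nz_n-N/4$, the likelihood ratio of $\mathbb P_s$ to $\mathbb P_0$ is $e^{sX-N\chi(s)}$.

Put $v=\frac3{16}(1+3\delta)/N$. For real $|s|\le N^{-1/2}\le\delta$ we have $p(1-p)\le\frac3{16}e^{|s|}$, so $(1+\delta)p(1-p)\le Nv$ when $\delta_0$ is small. Let $T'=T+(v-V)_+^{1/2}Z'$, with $Z'$ an independent standard normal variable. By the two hypotheses, the law of $T'$ under $\mathbb P_s$ is within $2\eta$ of $\mathcal N(\frac14+\chi'(s),v)$.

*Step 2: a positive measure with nearly known moments.* Let $E$ be the event $\{\frac14\le T'\le\frac14+\sqrt{\eta v}\}$. Define

$$
\nu(dx):=\sqrt{2\pi/\eta}\;\mathbb P_0(X\in dx,\,E),\qquad F(s):=\int e^{sx}\nu(dx),\qquad \Psi(s):=N\chi(s)-\frac{\chi'(s)^2}{2v}.
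$$

For real $|s|\le N^{-1/2}$, Step 1 gives $\mathbb P_s(E)=\sqrt{\eta/(2\pi)}\,e^{-\chi'(s)^2/(2v)}+O(\eta)$. Hence

$$
F(s)=\sqrt{2\pi/\eta}\;e^{N\chi(s)}\,\mathbb P_s(E)=e^{\Psi(s)}+O(\sqrt\eta).
$$

On the complex disc $|s|\le N^{-1/2}$, we have $|e^{\Psi(s)}|\le C$ and $|F(s)|\le F(\operatorname{Re}s)\le C$. Apply the two-constants theorem to $F-e^\Psi$ on each half-disc. The diameter has harmonic measure bounded below at points with $|s|\le N^{-1/2}/2$, so $|F-e^\Psi|\le C\eta^c$ at those points. Let $f_j$ and $f_j^0$ be the Taylor coefficients at zero of $F$ and $e^\Psi$. Cauchy's estimate gives

$$
|f_j-f_j^0|\le C\eta^c(4N)^{j/2}. \tag{17}
$$

*Step 3: failure of convexity.* The expansion of $\chi$ gives

$$
\Psi(s)=N\Big(-\frac{s^3}{32}+O\big(\delta|s|^2+|s|^4\big)\Big).
$$

Let $s_0=A\delta$ and $W=Ns_0^3\ge A^3$. Choose the constant $A$ large, and then $\delta_0$ small, so that $2s_0\le1$ and

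$$
\Psi(s_0)-2\Psi(s_0/2)\le-W/64\le-1,\qquad |\Psi(s)|\le CW\ \ \text{for }|s|\le2s_0.
$$

Since $\Psi(0)=0$, these bounds imply

$$
e^{2\Psi(s_0/2)}-e^{\Psi(0)}e^{\Psi(s_0)}\ge e^{-CW},\qquad |f_j^0|\le e^{CW}(2s_0)^{-j}. \tag{18}
$$

*Step 4: finitely many moments detect the failure.* Let $e_k(y)=\sum_{j\le k}y^j/j!$. For $a,a'\in\{0,s_0/2\}$, put

$$
I(a,a'):=\int e_k(ax)\,e_k(a'x)\,\nu(dx)=\sum_{j\le2k}b_jf_j.
$$

By the binomial theorem, $0\le b_j\le(a+a')^j$, with equality on the right for $j\le k$. So (17) and (18) give

$$
\big|I(a,a')-e^{\Psi(a+a')}\big|\le e^{CW}2^{-k}+C\eta^c(4N)^k. \tag{19}
$$

Since $\nu$ is a positive measure, Cauchy–Schwarz gives $I(0,s_0/2)^2\le I(0,0)\,I(s_0/2,s_0/2)$. The three corresponding values of $e^\Psi$ are at most $e^{CW}$, and by (18) they violate this inequality by at least $e^{-CW}$. The right side of (19) must therefore be at least $e^{-C'W}$, for every $k$.

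Take $k=\lceil C''W\rceil$, with $C''$ large enough that the first term in (19) is at most $e^{-C'W}/2$. Then $C\eta^c(4N)^k\ge e^{-C'W}/2$. Since $W=A^3\delta^3N$, we conclude that $\eta\ge\exp(-C\delta^3N\log N)$. ∎
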